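# Sharp Bounds on the Expected Number of Active Sets of Randomly Shifted Parametric Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study families of complementarity problems (CP) $x\ge0$, $f(x,t)\ge0$, $x^Tf(x,t)=0$ in $\mathbb R^n$, where $t$ ranges over a metric space $T$ and $4(x-x')^T(f(x,t)-f(x',t'))\ge-\operatorname{dist}(t,t')^2$. With a suitable metric, this holds on bounded sets for every mapping that is monotone in $x$ and Lipschitz in $t$. One parameter can already produce $2^n$ active sets. We shift the bounds once, as in the non-interior homotopy of Hotta and Yoshise, using a random vector with independent components of density at most $1/\sigma$. The expected number of active sets occurring over all of $T$ then has the following properties. (a) If $T$ has diameter $\delta$, it is at most $\exp(2(n\delta/\sigma)^{2/3})$, whatever the dimension of $T$; for $\delta\le\sigma$ we find its exact maximum. (b) For every $T$, the logarithm of its worst-case value is determined, up to absolute constants, by the covering numbers of $T$. (c) For a ball of radius $\rho$ in $\mathbb R^p$, its worst-case value is $\Theta(1+n\rho/(\sigma p^{3/2}))^p$, provided that $n/p$ exceeds a logarithmic threshold. For variational inequalities on polyhedra in $\mathbb R^d$, with exponential perturbations of the right-hand side and the cost, we prove a bound of type (a) for $\delta\le\sigma$ in which $d$ replaces the number of constraints.

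## 1 Introduction

Our subject is the parametric complementarity problem. For each $t$ in a parameter set $T$,

$$\begin{array}{ll}\text{Find}&(x,y)\in\mathbb R^{2n}\\ \text{such that}&y=f(x,t),\ (x,y)\ge0,\ x_iy_i=0\ (i\in N),\end{array}$$

where $N=\{1,\dots,n\}$. An *active set* of a solution is a set $I\subset N$ with $y_i=0$ for $i\in I$ and $x_i=0$ for $i\notin I$. Once $I$ is known, the complementarity conditions become equations. The number of active sets that occur as $t$ varies therefore measures the size of a complete post-optimal analysis. It governs explicit model predictive control [5] and enumeration algorithms for parametric linear CPs [8]. It can be exponential in $n$ even for linear monotone problems with one parameter [11, 19, 20].

Hotta and Yoshise [13] introduced a non-interior homotopy for nonlinear CPs and raised two prospects for it: polynomial complexity, and use in post-optimal and parametric analysis. A polynomial smoothing method for symmetric cone programs has recently been given in [9]. We take up the second prospect, and ask how many active sets survive a small random perturbation of the kind that their homotopy provides.

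The closest earlier results fall into two groups.

**Linear programs:** Spielman and Teng [23] proved that two-dimensional shadows of perturbed polyhedra have polynomial expected size; see [3] for much sharper bounds. Kelner and Spielman [16] and Bach, Black, Huiberts and Kafer [2] perturb the right-hand side and use random objectives. These results concern one parameter and linear data.

**Discrete and piecewise linear models:** Isolation lemmas [4, 18], and polynomial bounds for a fixed number of objectives [15, 22], are known when the candidate solutions are bounded integer vectors. Hanin and Rolnick [12] treat feedforward ReLU networks with $n$ neurons, $p$ inputs, random biases and controlled gradients. They bound the expected number of activation regions per unit volume by $(Cn)^p/p!$, which has the form of our bound (C) below.

We know of no earlier bound for nonlinear monotone CPs or for arbitrary parameter spaces. For such problems the regions need not be polyhedral, and the solution need not be unique or continuous in $t$. We assume only the following condition, in which $\Gamma_t$ stands for the graph of $f(\cdot,t)$ or the part of it that is of interest.

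**Condition 1.1.** *$T$ is a nonempty metric space, and the sets $\Gamma_t\subset\mathbb R^{2n}$ $(t\in T)$ satisfy*
$$4(x-x')^T(f-f')\ge-\operatorname{dist}(t,t')^2\quad\text{for all }(x,f)\in\Gamma_t,\ (x',f')\in\Gamma_{t'}.$$

**Lemma 1.2.** *Condition 1.1 holds in each of the following cases. In (i) and (ii), assume that $\|f(x,t)-f(x,t')\|\le L\|t-t'\|$.*

(i) *Each $f(\cdot,t)$ is strongly monotone with modulus $\mu$, $\Gamma_t$ is its graph, and $\operatorname{dist}(t,t')=L\|t-t'\|/\sqrt\mu$.*

(ii) *Each $f(\cdot,t)$ is monotone, $\Gamma_t$ is its graph over $\|x\|\le R$, and $\operatorname{dist}(t,t')=(8RL\|t-t'\|)^{1/2}$.*

(iii) *The mapping is $f(x)+P\tau$, with $f$ monotone, $P\in\mathbb R^{n\times p}$, $\|\tau\|\le a$ and $\|P^Tx\|\le R$. The pair $(x,f(x)+P\tau)$ is placed in $\Gamma_t$ for $t=\sqrt{R/a}\,\tau-\sqrt{a/R}\,P^Tx$, and $T$ is the ball of radius $2\sqrt{aR}$ in $\mathbb R^p$.*

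*Proof:* Write $\Delta$ for differences. In (i), $\Delta x^T\Delta f\ge\mu\|\Delta x\|^2-L\|\Delta x\|\|\Delta t\|\ge-L^2\|\Delta t\|^2/(4\mu)$. In (ii), $\Delta x^T\Delta f\ge-2RL\|\Delta t\|$. In (iii), the inner product is at least $(P^T\Delta x)^T\Delta\tau\ge-\|\Delta t\|^2/4$. ∎

The homotopy map of [13] is built from the Chen-Harker-Kanzow function [6, 14]. For a set $\Gamma\subset\mathbb R^{2n}$ and a point $(u,v,r)\in\mathbb R^n_+\times\mathbb R^{2n}$, it gives the system

$$(x,\,y-r)\in\Gamma,\qquad x_i+y_i-\sqrt{(x_i-y_i)^2+4u_i}=v_i\quad(i\in N).\tag{1}$$

Unless stated otherwise, we fix $u\ge0$ and take $v=r$. For $u=0$ and the graph of a mapping $f$, system (1) is the CP with shifted bounds
$$x\ge r/2,\qquad f(x)\ge-r/2,\qquad (x-r/2)^T(f(x)+r/2)=0 .$$
Its solutions satisfy $|\min\{x_i,f_i(x)\}|\le|r_i|/2$, so they solve the original CP to that tolerance.

We call $I$ an *active set* of a solution of (1) if $x_i\ge y_i$ for $i\in I$ and $x_i\le y_i$ for $i\notin I$. For $u=0$ this is the earlier notion, applied to the shifted CP. Let $\mathcal F(\Gamma,r)$ be the family of all active sets of all solutions of (1), and put $\mathcal F_T(r)=\bigcup_{t\in T}\mathcal F(\Gamma_t,r)$. The same shift is used for every $t$.

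**Condition 1.3.** *The components of $r$ are independent, and each has a density bounded by $1/\sigma$.*

Under Conditions 1.1 and 1.3 we prove the following. The upper bounds hold for every $u\ge0$, and the lower bounds use $u=0$.

**(A)** If $T$ has diameter at most $\delta$, then $\mathbb E|\mathcal F_T(r)|\le\exp(2(n\delta/\sigma)^{2/3})$. For $\delta\le\sigma$ we determine the maximum over all such families exactly (Theorem 2.4).

**(B)** Let $\operatorname{cov}(T,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $T$, and let
$$k(T)=\max\{k\in\{0,\dots,n\}:\ \operatorname{cov}(T,\sigma k^{3/2}/n)\ge2^k\}.\tag{2}$$
For every $T$, the worst-case value of $\mathbb E|\mathcal F_T(r)|$ lies between $e^{k(T)/6}$ and $e^{3k(T)+3}$ (Theorems 3.2 and 5.2).

**(C)** Let $T$ be a ball of radius $\rho$ in $\mathbb R^p$, and put $\Lambda=n\rho/(\sigma p^{3/2})$. The worst-case value is at most $e^{2p}(1+4\Lambda)^p$. It is at least $(1+\Lambda/4)^p$ if $n/p\ge9+2\log_2^+(\rho/\sigma)$ (Theorems 3.2 and 5.2).

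Our fourth result concerns variational inequalities on polyhedra in $\mathbb R^d$, perturbed as in Condition 4.1.

**(D)** For $\delta\le\sigma$, the bound in (A) holds with $d$ in place of $n$ and a larger constant, however many constraints there are (Theorem 4.4). This gives shadow bounds for any number of parameters (Corollary 4.6).

Our approach is to count shattered sets of indices instead of regions. Section 2 carries this out for a set of small diameter, and Section 3 passes to general $T$. Section 4 removes the dependence on the number of constraints. Section 5 gives the matching examples, and shows that the bounds fail when $v=0$, the case that corresponds to infeasible interior-point homotopies.

We write $\|\cdot\|$ for the Euclidean norm, $x_S$ for the subvector of $x$ indexed by $S$, and $\log_2^+a=\max\{0,\log_2a\}$. The volume of the unit ball of $\mathbb R^j$ is $\omega_j$, with $\omega_0=1$.

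## 2 A counting theorem for the shifted CP

Let $\delta>0$. We call $\Gamma\subset\mathbb R^{2n}$ *$\delta$-monotone* if $4(x-x')^T(f-f')\ge-\delta^2$ for all $(x,f),(x',f')\in\Gamma$.

The closure of such a set is again $\delta$-monotone. For closed $\Gamma$, the set $\{r:I\in\mathcal F(\Gamma,r)\}$ is a projection of a closed set, and hence a countable union of compact sets. We prove all upper bounds for closures. If an original count is not measurable, $\mathbb E$ means outer expectation.

The first lemma reads (1) in the coordinates $x\pm f$ of Minty [17].

**Lemma 2.1.** *Let $\Gamma$ be $\delta$-monotone, and let $(x,y)$ and $(x',y')$ solve (1) for the shifts $r$ and $r'$. Then $s=x-y$ and $s'=x'-y'$ satisfy*
$$\|r-r'\|^2+2(s-s')^T(r-r')\le\delta^2.\tag{3}$$

*Proof:* Put $f=y-r$ and $\psi_i(s)=\sqrt{s_i^2+4u_i}$. Since $v=r$,
$$x+f=\psi(s),\qquad x-f=s+r.\tag{4}$$
The map $\psi$ is nonexpansive. Therefore
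$$-\delta^2\le4\Delta x^T\Delta f=\|\Delta\psi\|^2-\|\Delta s+\Delta r\|^2\le-2\Delta s^T\Delta r-\|\Delta r\|^2.\qquad∎$$

A family $\mathcal F$ of subsets of $N$ *shatters* $S\subset N$ if every subset of $S$ equals $I\cap S$ for some $I\in\mathcal F$. We use Pajor's form of the Sauer–Shelah lemma.

**Lemma 2.2** ([21]; see also [1]). *Every family $\mathcal F$ of subsets of $N$ shatters at least $|\mathcal F|$ sets.*

**Lemma 2.3.** *Let $\Gamma$ be $\delta$-monotone. Suppose that $r$ and $r'$ agree outside $S$, and that both $\mathcal F(\Gamma,r)$ and $\mathcal F(\Gamma,r')$ shatter $S$. Then $\|r-r'\|\le\delta$.*

*Proof:* Let $S_+=\{i\in S:r_i>r_i'\}$. Choose a solution for $r$ with an active set meeting $S$ in $S_+$. Choose a solution for $r'$ with an active set meeting $S$ in $S\setminus S_+$. Then $s_i\ge0\ge s_i'$ on $S_+$, and $s_i\le0\le s_i'$ on $S\setminus S_+$. Hence $(s-s')^T(r-r')\ge0$, and (3) gives the claim. ∎

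We also use two facts about volume. The isodiametric inequality [10] says that a measurable subset of $\mathbb R^j$ of diameter at most $\delta$ has volume at most $\omega_j(\delta/2)^j$. Restricting $\int_{\mathbb R^j}e^{-\pi\|x\|^2}dx=1$ to the ball of radius $b$ gives
$$\omega_jb^j\le e^{\pi b^2}\qquad(b>0,\ j\ge0).\tag{5}$$

Define
$$\Phi_n(\varepsilon)=\sum_{j=0}^n\binom nj\,\omega_j\,(\varepsilon/2)^j .$$

**Theorem 2.4.**

(i) *If $\Gamma$ is $\delta$-monotone and Condition 1.3 holds, then $\mathbb E|\mathcal F(\Gamma,r)|\le\Phi_n(\delta/\sigma)$.*

(ii) *For $\delta\le\sigma$, equality holds when $\Gamma=\{(x,x-t):x\in\mathbb R^n,\ \|t\|\le\delta/2\}$ and $r$ is uniform on $[-\sigma/2,\sigma/2]^n$.*

(iii) *We have $\Phi_n(\varepsilon)\le\exp(2(n\varepsilon)^{2/3})$ for all $\varepsilon>0$, and $\Phi_n(\varepsilon)\ge2^{\lfloor(n\varepsilon/2)^{2/3}\rfloor}$ for $\varepsilon\le1$.*

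*Proof:* (i): Let $|S|=j$, and condition on $r_{N\setminus S}$. By Lemma 2.3, the vectors $r_S$ for which $S$ is shattered form a set of diameter at most $\delta$. The density of $r_S$ is at most $\sigma^{-j}$. Thus $S$ is shattered with probability at most $\omega_j(\delta/(2\sigma))^j$. Sum over $S$ and apply Lemma 2.2.

(ii): The identity $4\Delta x^T(\Delta x-\Delta t)=\|2\Delta x-\Delta t\|^2-\|\Delta t\|^2$ shows that $f(x,t)=x-t$ satisfies Condition 1.1, so $\Gamma$ is $\delta$-monotone. By (4), each $t$ gives exactly one solution, and it has $s=t-r$. The active sets therefore correspond to the closed orthants within distance $\delta/2$ of $-r$.

Almost surely $r$ has no zero component. The orthant whose signs differ from those of $-r$ exactly on $S$ is then at distance $\|r_S\|$. Hence
$$|\mathcal F(\Gamma,r)|=\#\{S:\|r_S\|\le\delta/2\}.$$
Since $\delta\le\sigma$, the event $\|r_S\|\le\delta/2$ has probability exactly $\omega_{|S|}(\delta/(2\sigma))^{|S|}$.

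(iii): By (5),
$$\Phi_n(\varepsilon)\le e^{\pi b^2}\Big(1+\frac{\varepsilon}{2b}\Big)^n\le\exp\Big(\pi b^2+\frac{n\varepsilon}{2b}\Big).$$
Take $b=(n\varepsilon)^{1/3}/2$ and note that $\pi/4+1<2$.

For the lower bound, the unit ball of $\mathbb R^j$ contains a cube of side $2/\sqrt j$. So for $j\ge1$ the $j$th term of $\Phi_n$ is at least $(n\varepsilon/j^{3/2})^j$. Take $j=\lfloor(n\varepsilon/2)^{2/3}\rfloor\le n$; the case $j=0$ is trivial. ∎

**Remark 2.5.** The choice $v=r$ is only a normalization. Subtracting $(v-r)/2$ from $x$ and $y$, and from both components of $\Gamma$, reduces any pair $(v,r)$ to this case. It is therefore enough that Condition 1.3 hold conditionally on $v-r$. Independent spherical Gaussian vectors $v$ and $r$ are an example.

## 3 Upper bounds for an arbitrary parameter set

**Lemma 3.1.** *Under Conditions 1.1 and 1.3, every $\delta>0$ satisfies*
$$\mathbb E|\mathcal F_T(r)|\le\operatorname{cov}(T,\delta)\,\exp\big(2(n\delta/\sigma)^{2/3}\big).$$

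*Proof:* If $T'\subset T$ has diameter at most $\delta$, then $\bigcup_{t\in T'}\Gamma_t$ is $\delta$-monotone. Apply Theorem 2.4 to each member of a smallest cover, and add the bounds. ∎

**Theorem 3.2.** *Assume Conditions 1.1 and 1.3.*

(i) $\mathbb E|\mathcal F_T(r)|\le e^{3k(T)+3}$.

(ii) *If $T$ is a ball of radius $\rho$ in $\mathbb R^p$, then*
$$\mathbb E|\mathcal F_T(r)|\le e^{2p}\Big(1+\frac{4n\rho}{\sigma p^{3/2}}\Big)^p.$$

*Proof:* (i): If $k(T)=n$, use the trivial bound $2^n$. Otherwise put $k=k(T)+1$ and $\delta=\sigma k^{3/2}/n$. By (2), $\operatorname{cov}(T,\delta)<2^k$. Lemma 3.1 then gives the bound $2^ke^{2k}\le e^{3k}$.

(ii): Comparing volumes for a maximal $\delta/2$-separated subset of $T$ gives
$$\operatorname{cov}(T,\delta)\le(1+4\rho/\delta)^p.\tag{6}$$
Apply Lemma 3.1 with $\delta=\sigma p^{3/2}/n$. ∎

Part (i) is also useful in infinite dimensions. If $\log_2\operatorname{cov}(T,\delta)\le(\rho/\delta)^\alpha$ for all $\delta$, then (2) gives
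$$k(T)\le(n\rho/\sigma)^{2\alpha/(2+3\alpha)}.$$
For example, uniformly bounded $1$-Lipschitz functions on $[0,1]$ have $\alpha=1$ in the supremum metric. If the parameter is a time profile of this kind, the expected number of active sets is $\exp(O(1+(n\rho/\sigma)^{2/5}))$.

For a linear problem, Gaussian noise in the constant vector contains a shift of the required kind. The price is a dependence on the norm of the matrix.

**Corollary 3.3.** *Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric. Let $P\in\mathbb R^{n\times p}$, $B=I_n+M+PP^T$ and $g\sim\mathcal N(0,\sigma^2I_n)$. Consider the solutions of the CPs $y=Mx+q+g+P\tau$ that satisfy $\|\tau\|+\|P^Tx\|\le\rho$. The expected number of their active sets is at most*
$$e^{2p}\Big(1+\frac{n\rho\|B\|}{\sigma p^{3/2}}\Big)^p.$$

*Proof:* Write $g=Br/2+g'$, where $r\sim\mathcal N(0,4\sigma^2\|B\|^{-2}I_n)$ and $g'$ is an independent Gaussian vector. This is possible because $I_n-BB^T/\|B\|^2$ is positive semidefinite. Condition on $g'$ and put
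$$f(x,t)=(M+PP^T)x+q+g'+Pt,\qquad\|t\|\le\rho.$$
Condition 1.1 holds, since $4\|P^T\Delta x\|^2+4(P^T\Delta x)^T\Delta t\ge-\|\Delta t\|^2$.

Each solution $(x,y)$ in the statement gives the solution $(x+r/2,\,y+r/2)$ of (1), with $u=0$ and $t=\tau-P^Tx$. It has the same active sets. The densities of the $r_i$ are at most $\|B\|/(4\sigma)$, so Theorem 3.2(ii) applies. ∎

## 4 A bound independent of the number of constraints

Let $A\in\mathbb R^{n\times d}$ have rows $a_i^T$, let $b\in\mathbb R^n$, and put
$$K(\beta)=\{z\in\mathbb R^d:Az\ge b+\beta\}.$$
Given $G\subset\mathbb R^{2d}$ and $c\in\mathbb R^d$, we call $z\in K(\beta)$ a *solution* if there is a pair $(z,F)\in G$ with
$$(F+c)^T(z'-z)\ge0\quad\text{for all }z'\in K(\beta).$$
Its *active set* is $\{i:a_i^Tz=b_i+\beta_i\}$. Let $\mathcal G$ be the family of active sets of all solutions. Thus $|\mathcal G|$ is the number of faces of $K(\beta)$ that have a solution in their relative interior.

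**Condition 4.1.**

(i) *There is a norm $|\cdot|$ on $\mathbb R^d$ with $|a_i|\le1$ for all $i$.*

(ii) *The $\beta_i$ are independent exponential variables with mean $\sigma_1$. The vector $c$ is independent of them and has density proportional to $\exp(-|c|/\sigma_2)$.*

In this section $\sigma=\sqrt{\sigma_1\sigma_2}$. The sizes of the perturbations are $\mathbb E\max_i\beta_i\le\sigma_1(1+\ln n)$ and $\mathbb E|c|=d\sigma_2$.

Let $G$ be closed and $\delta$-monotone. Multiplying $F$ and $c$ by $\sigma_1/\sigma_2$ changes neither the solutions nor the ratio $\delta/\sigma$. We may therefore assume that $\sigma_1=\sigma_2=\sigma$.

Put $r=-2\beta$, and condition on $c_0=c-A^T\beta$. Then $\mathcal G=\mathcal G(r)$ is a function of $r\in\mathbb R^n$. On $\{\beta\ge0\}$, the conditional density $h$ of $r$ is proportional to $\exp(-(\|\beta\|_1+|c_0+A^T\beta|)/\sigma)$, and elsewhere it is zero. Consequently
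$$h(r-\gamma)\ge e^{-\|\gamma\|_1/\sigma}\,h(r)\qquad(\gamma\ge0).\tag{7}$$

A solution $z$ has a slack $\eta=Az-b+r/2\ge0$. By linear programming duality it also has a multiplier $\lambda\ge0$ with $A^T\lambda=F+c$ and $\lambda^T\eta=0$. The pair $(x,y)=(\lambda+r/2,\,\eta+r/2)$ solves (1), with $u=0$, for the set
$$\Gamma=\{(x,Az-b):(z,F)\in G,\ A^Tx=F+c_0\}.$$
This set is $\delta$-monotone, because $\Delta x^TA\Delta z=\Delta F^T\Delta z$. Moreover, $\mathcal G(r)\subset\mathcal F(\Gamma,r)$.

For $S\subset N$, define
$$\begin{aligned}E_S&=\{r:\mathcal G(r)\text{ shatters }S\},\\ D_S&=\{r-\gamma:\ r\in E_S,\ \gamma_i>\delta\ (i\in S),\ \gamma_i=0\ (i\notin S)\}.\end{aligned}$$
Both are countable unions of compact sets. We shall show that a point lies in few of the sets $D_S$, and then compare the probabilities of $E_S$ and $D_S$.

**Lemma 4.2.** *One can assign a vector $s(S,r)\in\mathbb R^n$ to each $S\subset N$ and $r\in E_S$ so that:*

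(i) *$s(S,r)$ vanishes on $S$ and has at most $d+1$ positive components;*

(ii) *any two vectors $s=s(S,r)$ and $s'=s(S',r')$ satisfy (3).*

*Proof:* Take solutions $(z,\lambda)$ and $(z',\lambda')$ for the shifts $r$ and $r'$. Since $\Gamma$ is $\delta$-monotone, $4(\Delta\lambda+\Delta r/2)^T(\Delta\eta-\Delta r/2)\ge-\delta^2$. Using $\lambda^T\eta=\lambda'^T\eta'=0$, this becomes
$$\|\Delta r\|^2+2(\Delta\lambda-\Delta\eta)^T\Delta r+4\lambda^T\eta'+4\lambda'^T\eta\le\delta^2.\tag{8}$$

Two operations preserve (8) for fixed $r$ and $r'$. First, its left side is affine in $(z,\lambda)$ and, separately, in $(z',\lambda')$. So we may take convex combinations of solutions on either side. Second, $\lambda$ enters only through
$$4\lambda^T(\eta'+\Delta r/2)=4\lambda^T(Az'-b+r/2).$$
So we may replace $\lambda$ by any vector with the same values of $A^T\lambda$ and $(b-r/2)^T\lambda$. The symmetric statement holds for $\lambda'$.

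Now let $r\in E_S$. Choose finitely many solutions whose active sets shatter $S$. Their vectors $(\lambda-\eta)_S$ meet every closed orthant of $\mathbb R^S$, so no linear functional is positive on all of them. Hence some convex combination of these solutions satisfies $\lambda_S=\eta_S$. For $S=\emptyset$, take any solution.

Keep $z$ and $\lambda_S$. By Carathéodory's theorem for cones in $\mathbb R^{d+1}$, we can replace $\lambda_{N\setminus S}$ by a nonnegative vector with at most $d+1$ nonzero components, without changing $A^T\lambda$ or $(b-r/2)^T\lambda$. Put $s(S,r)=\lambda-\eta$.

Since $\eta\ge0$, property (i) holds. Property (ii) follows from (8) by dropping its last two terms, which are nonnegative. ∎

The next proof ends with the argument of Tuza [24] for pairs of sets, which is close to the sampling method of Clarkson and Shor [7].

**Lemma 4.3.** *For every $w\in\mathbb R^n$ and $\theta\in(0,1)$,*
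$$\sum_{S:\ w\in D_S}\theta^{|S|}\le(1-\theta)^{-(d+1)}.$$

*Proof:* For each $S$ in the sum, choose $\gamma^S$ as in the definition of $D_S$, with $w+\gamma^S\in E_S$. Put $s^S=s(S,w+\gamma^S)$ and $J_S=\{i:s_i^S>0\}$. Then $J_S\cap S=\emptyset$, $|J_S|\le d+1$ and $(s^S)^T\gamma^S=0$.

If $S\ne S'$, an index in their symmetric difference shows that $\|\gamma^S-\gamma^{S'}\|>\delta$. By Lemma 4.2(ii),
$$2(s^S)^T\gamma^{S'}+2(s^{S'})^T\gamma^S\ge\|\gamma^S-\gamma^{S'}\|^2-\delta^2>0.$$
Thus $J_S$ meets $S'$, or $J_{S'}$ meets $S$.

Form a random set $Q\subset N$ by including each index independently with probability $\theta$. By what we have just shown, the events $\{S\subset Q,\ J_S\cap Q=\emptyset\}$ are pairwise disjoint. The event for $S$ has probability at least $\theta^{|S|}(1-\theta)^{d+1}$, and these probabilities sum to at most $1$. ∎

**Theorem 4.4.** *Assume Condition 4.1. If $G\subset\mathbb R^{2d}$ is $\delta$-monotone and $\delta\le\sigma$, then, for any number $n$ of constraints,*
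$$\mathbb E|\mathcal G|\le\exp\big(26(d\delta/\sigma)^{2/3}\big).$$

*Proof:* We use the reductions above and argue conditionally on $c_0$. Put $\varepsilon=\delta/\sigma$ and $\alpha=\varepsilon e^\varepsilon/2$.

Fix $S$ with $|S|=j$, and fix $r_{N\setminus S}$. Let $E$ and $D$ be the corresponding sections of $E_S$ and $D_S$. For each $r\in E$, inequality (7) gives
$$\int_Dh\ \ge\ h(r)\int_{(\delta,\infty)^j}e^{-\|\gamma\|_1/\sigma}d\gamma=h(r)\,(\sigma e^{-\varepsilon})^j.$$
This is a multivariate form of the use of exponential perturbations in [16]. By Lemma 2.3, $E$ has volume at most $\omega_j(\delta/2)^j$. Integrating over $E$, and then over $r_{N\setminus S}$, we obtain
$$\Pr(E_S)\le\omega_j\alpha^j\Pr(D_S).$$
This also holds for $S=\emptyset$, since $D_\emptyset=E_\emptyset$.

By (5), $\omega_j\alpha^j\le\theta^je^{\pi\alpha^2/\theta^2}$. Lemmas 2.2 and 4.3 now give
$$\mathbb E|\mathcal G|\le\sum_S\Pr(E_S)\le e^{\pi\alpha^2/\theta^2}\sum_S\theta^{|S|}\Pr(D_S)\le e^{\pi\alpha^2/\theta^2}(1-\theta)^{-(d+1)}.$$
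Take $\theta=\frac12(\varepsilon^2/d)^{1/3}\le\frac12$. Then
$$\pi\alpha^2/\theta^2\le\pi e^2(d\varepsilon)^{2/3}\le24(d\varepsilon)^{2/3},\qquad-(d+1)\ln(1-\theta)\le4d\theta=2(d\varepsilon)^{2/3}.\qquad∎$$

**Remark 4.5.** The order of the exponent is best possible. Take $A=I_d$, $b=0$, the $\ell_1$ norm, $\sigma_1=\sigma_2$, and $F=z-t$ with $\|t\|\le\delta/2$. The active set for $t$ is $\{i:t_i\le\beta_i+c_i\}$. The variables $\beta_i+c_i$ are independent, and their density exceeds $1/(7\sigma)$ on $[-\sigma/2,\sigma/2]$. Counting orthants as in Theorem 2.4(ii) gives $\mathbb E|\mathcal G|\ge\Phi_d(\delta/(7\sigma))$, to which Theorem 2.4(iii) applies.

**Corollary 4.6.** *Assume Condition 4.1.*

(i) *If the sets $G_t\subset\mathbb R^{2d}$ satisfy Condition 1.1 and $G=\bigcup_{t\in T}G_t$, then, for $0<\delta\le\sigma$,*
$$\mathbb E|\mathcal G|\le\operatorname{cov}(T,\delta)\exp\big(26(d\delta/\sigma)^{2/3}\big).$$

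(ii) *Let $F:\mathbb R^d\to\mathbb R^d$ be monotone, let $P\in\mathbb R^{d\times p}$, and suppose that $\|P^Tz\|\le R$ on $K(0)$. For the mappings $F(z)+P\tau$ with $\|\tau\|\le a$,*
$$\mathbb E|\mathcal G|\le2\Big(1+2000\,d\sqrt{\frac{aR}{\sigma_1\sigma_2}}\Big)^p.$$

*Proof:* Part (i) follows from Theorem 4.4 by covering $T$, as in Lemma 3.1. For (ii), note that $K(\beta)\subset K(0)$. Apply Lemma 1.2(iii), inequality (6) and part (i) with $\delta=\sigma/(250d)$. ∎

For constant $F$, part (ii) bounds the number of vertices that are optimal for some objective in a $p$-dimensional ball. For $p=1$, bounds of this kind appear in [2, 16], and we claim no improvement on them.

## 5 Some examples attaining the bounds

Throughout this section $u=0$. The examples are built from the triangular matrix of Murty [19].

Let $L$ be the $m\times m$ shift matrix, so that $Lx=(0,x_1,\dots,x_{m-1})$. Given constants $a_2,\dots,a_m$, define $f=f(x,t)$ for $t\in\mathbb R$ by
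$$x-f=-L(x+f)+(t,a_2,\dots,a_m).\tag{9}$$
This mapping is affine. Its matrix $M=(I_m-L)^{-1}(I_m+L)$ is lower triangular, with entries $1$ on the diagonal and $2$ below it. We call (9) a *block*.

The first component of $Lx$ is zero, so $\|\Delta(x-f)\|^2\le\|\Delta(x+f)\|^2+|\Delta t|^2$. Thus a block satisfies Condition 1.1 on $\mathbb R$, and a direct sum of $p$ blocks satisfies it on $\mathbb R^p$. Unused coordinates can be filled with $f_i=x_i$.

By (4), system (1) for a block has exactly one solution for each $t$. It is given by $s_j=w_j-r_j$, where
$$w_1=t,\qquad w_{j+1}=a_{j+1}-|w_j-r_j|.\tag{10}$$

**Lemma 5.1.** *Let $r$ be uniform on $[-\sigma/2,\sigma/2]^m$, let $a\ge0$, and put $a_j=\sigma/2+2^{1-j}a$.*

(i) *If $a=0$ and $0<\xi\le\sigma/2$, the parameters $\xi$ and $-\xi$ have different active sets with probability $1-(1-2\xi/\sigma)^m$.*

(ii) *If $a>0$ and $m\ge8+2\log_2^+(a/\sigma)$, the expected number of active sets for $t\in[-a,a]$ is at least $1+ma/(2\sigma)$.*

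*Proof:* Since $a_j+\sigma/2=2a_{j+1}$, induction in (10) gives $|w_j|\le a_j$ whenever $|t|\le a_1$. Also, $w_j$ depends only on $t,r_1,\dots,r_{j-1}$.

(i): Almost surely no $s_j(\pm\xi)$ is zero. Suppose that the signs of $s_1,\dots,s_{j-1}$ agree at $\xi$ and $-\xi$. Then $w_j(\xi)$ and $w_j(-\xi)$ are at distance $2\xi$, and both lie in $[-\sigma/2,\sigma/2]$. So $r_j$ falls between them with conditional probability $2\xi/\sigma$.

(ii): The zeros of $s_1,\dots,s_{j-1}$ cut $(-a,a)$ into open intervals. On each such interval $J$, the function $w_j$ is affine with slope $\pm1$. Stage $j$ splits $J$ exactly when $r_j\in w_j(J)$, and the two parts then receive opposite signs. Different intervals therefore have different sign vectors.

The expected number of intervals added at stage $j$ is
$$\frac1\sigma\int_{-a}^a\Pr\big(|w_j(t)|\le\sigma/2\big)\,dt.$$
For $j\ge2$, the variable $w_j(t)$ has density at most $2/\sigma$ and lies in $[-a_j,a_j]$. Hence
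$$\Pr(|w_j(t)|>\sigma/2)\le2^{3-j}a/\sigma.$$
This is at most $1/2$ for every $j\ge m/2$. There are at least $m/2$ such stages, and each adds at least $a/\sigma$ intervals in expectation. ∎

**Theorem 5.2.** *Let $u=0$, and let $r$ be uniform on $[-\sigma/2,\sigma/2]^n$. In each case below there is a family $f(x,t)=Mx+q(t)$ that satisfies Condition 1.1 and the stated bound.*

(i) *For any nonempty metric space $T$: $\ \mathbb E|\mathcal F_T(r)|\ge e^{k(T)/6}$.*

(ii) *For the ball $T$ of radius $\rho$ in $\mathbb R^p$, provided that $n/p\ge9+2\log_2^+(\rho/\sigma)$, and with $q$ affine:*
$$\mathbb E|\mathcal F_T(r)|\ge\Big(1+\frac{n\rho}{4\sigma p^{3/2}}\Big)^p.$$

*Proof:* (i): Let $k=k(T)$. If $k=0$, take $f(x,t)=x$. Otherwise put $\delta=\sigma k^{3/2}/n$.

There are $2^k$ points of $T$ at mutual distances greater than $\delta/2$. If there were not, balls of radius $\delta/2$ around a maximal set of such points would give $\operatorname{cov}(T,\delta)<2^k$. Label these points $t_b$ with $b\in\{-1,1\}^k$, and define $\tau:T\to\mathbb R^k$ by
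$$\tau(t)=\sum_b\max\{0,\ \delta/4-\operatorname{dist}(t,t_b)\}\,\frac b{\sqrt k}.$$

At most one term is nonzero at each $t$. We claim that $\tau$ is $1$-Lipschitz. This is clear unless $t$ and $t'$ have nonzero terms with different labels $b$ and $b'$. In that case
$$\|\tau(t)-\tau(t')\|\le\delta/2-\operatorname{dist}(t,t_b)-\operatorname{dist}(t',t_{b'})\le\operatorname{dist}(t,t').$$

Take $k$ blocks of length $m=\lfloor n/k\rfloor\ge n/(2k)$, with the constants of Lemma 5.1 for $a=0$. Give block $l$ the parameter $\tau_l(t)$. Then Condition 1.1 holds.

At the points $t_b$, the blocks receive all combinations of the values $\pm\xi$, where $\xi=\sigma k/(4n)$. By Lemma 5.1(i), each block distinguishes its two values with probability at least $1-e^{-1/4}$, independently of the others. If $Z$ blocks do so, there are at least $2^Z$ active sets. Finally,
$$\mathbb E\,2^Z\ge(2-e^{-1/4})^k\ge e^{k/6}.$$

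(ii): Take $p$ blocks of length $m=\lfloor n/p\rfloor\ge n/(2p)$, with $a=\rho/\sqrt p$. Give block $l$ the parameter $t_l$. The ball contains the cube $[-a,a]^p$, and on this cube the numbers of active sets of the blocks multiply. These numbers are independent, so Lemma 5.1(ii) gives the bound. ∎

Together with Theorem 3.2, this proves (B) and (C). The last example shows that the non-interior component $v$ cannot be omitted.

**Proposition 5.3.** *For every $n$ and $\sigma$ there is an affine family, satisfying Condition 1.1 with $T=[-1,1]$, for which system (1) with $u=v=0$ has all $2^n$ active sets for every $r\in[-\sigma,\sigma]^n$.*

*Proof:* Take one block $f$ with $m=n$ and $a_j=2^{1-j}$, and first let $r=0$. By (10), $w_j$ maps each of the $2^{j-1}$ intervals present before stage $j$ onto $(-a_j,a_j)$. Every subset of $N$ is therefore the active set of a strictly complementary solution.

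The principal submatrices of $M$ are nonsingular, so these finitely many solutions vary continuously with the constant vector. All $2^n$ active sets thus persist under changes of that vector of maximum norm at most some $\varepsilon_0>0$.

Put $\kappa=\sigma/\varepsilon_0$ and $\tilde f(x,t)=\kappa f(\kappa x,t)$. This family also satisfies Condition 1.1. A pair $(x,y)$ solves (1) for $\tilde f$, with $u=v=0$, exactly when $(\kappa x,y/\kappa)$ solves the CP for $f+r/\kappa$. Since $\|r/\kappa\|_\infty\le\varepsilon_0$, the claim follows. ∎

The matrix in this example has a large norm, which is consistent with Corollary 3.3.

## 6 Concluding remarks

Under Condition 1.1, one random shift in the parameter space of the Hotta–Yoshise map reduces the worst-case expected number of active sets to a question about covering numbers. The upper bounds use no continuity, solvability or nondegeneracy. They concern the shifted problem and count active sets; they are not running-time bounds. For mappings that are monotone but not strongly monotone, Lemma 1.2 applies them to solutions within a prescribed bound.

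Two questions remain open. The blocks of Section 5 are not symmetric, so the bound in (C) may be improvable when $f(\cdot,t)$ is the gradient of a convex function. This cannot happen in (A), whose extremal example is a gradient. Also, Theorem 4.4 is proved only for $\delta\le\sigma$. Extending it to $\delta\le\sigma\sqrt d$ would give an upper bound of type (B), for every $T$, with $d$ in place of $n$.
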